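# The spectrum of relaxation gaps of master knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxation gap of a nontrivial facet of the master knapsack polytope is the worst case factor lost when that facet alone is deleted. We ask how these gaps are distributed. We prove that the gaps, taken over all orders $n$, form a single decreasing sequence of rational numbers with limit 1. For large $n$, the multiplicity of each term is a quasi-polynomial in $n$. For fixed $0<\varepsilon\le 1/36$, the number of facets with gap at least $1+\varepsilon$ is eventually a quasi-polynomial of degree $\Theta(\varepsilon^{-1/2})$. For fixed $0<\alpha<1$, large $n$ and $n\le r\le\exp(n^\alpha)$, the $r$-th strongest facet has gap $1+\Theta((\log n/\log r)^2)$. We also show that every $1/k$-facet has gap $1+O((\log\log k/\log k)^2)$ as $k$ grows, uniformly in $n$.

**Mathematics Subject Classification** 90C10 · 90C27 · 90C57

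## 1 Introduction

Let $n\ge3$ and $\lambda=(1/n,2/n,\dots,n/n)$. The *master knapsack polytope* of order $n$ is
$$P(K(n))=\operatorname{conv}\{t\in\mathbb Z^n_+:\lambda t=1\}.$$
It has dimension $n-1$. Its facets other than the non-negativity constraints are the *knapsack facets*. Each has a unique representation $\xi t\le1$ with $\xi_1=0$ and $\xi_n=1$, and we identify it with $\xi$. The *denominator* of $\xi$ is the least common denominator of its coefficients. A facet is a *$1/k$-facet* if $k$ is the least positive integer such that every coefficient other than $1/2$ is a multiple of $1/k$. Its denominator is then $k$ or $2k$.

Adapting an idea of Goemans [7], Shim, Chopra and Cao [10] measured the strength of a knapsack facet by its *$\xi$-relaxation gap*
$$g(\xi)=\max\{\xi t:\ t\ge0,\ \lambda t=1,\ \eta t\le1\text{ for all knapsack facets }\eta\ne\xi\}.\tag{1}$$
They proved that the largest gap is $3/2$, that the 1-facets have gaps $3/2$, $4/3$ or $5/4$, and that certain $1/3$- and $1/4$-facets have gap $7/6$. Their experiments indicated that $1/k$-facets become weaker as $k$ grows, and they proved this for the regular $1/k$-facets of Aráoz et al. [2].

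The exact values in [10] recur for infinitely many $n$, although the linear program (1) acquires more and more constraints, with unbounded denominators. This suggests studying the set of all gaps, which we call the *spectrum*. Is the spectrum discrete, or does it become dense somewhere below these values? How many facets reach a given strength?

Let $N(n,\varepsilon)$ be the number of knapsack facets of $P(K(n))$ with gap at least $1+\varepsilon$. We prove the following.

1. The spectrum is a decreasing sequence of rational numbers with limit 1. The number of facets of $P(K(n))$ with any prescribed gap is a quasi-polynomial in $n$ for large $n$ (Theorem 6.5).

2. If $0<\varepsilon\le1/36$ and $n\sqrt\varepsilon\ge4$, then
$$\left(\frac{n\sqrt\varepsilon}{4}\right)^{\lfloor 1/(6\sqrt\varepsilon)\rfloor}\le N(n,\varepsilon)\le\left(\frac{9n}{\varepsilon^2}\right)^{51/\sqrt\varepsilon}\tag{2}$$
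(Theorem 5.3). For fixed $0<\alpha<1$, large $n$ and $n\le r\le\exp(n^\alpha)$, the $r$-th strongest facet has gap $1+\Theta((\log n/\log r)^2)$ (Corollary 5.4).

3. A facet with gap at least $1+\varepsilon$ is generated, through superadditivity, by at most $51/\sqrt\varepsilon$ of its coefficients. This is best possible up to the constant (Theorem 4.3 and Lemma 5.2).

4. Every $1/k$-facet, regular or not, has gap $1+O((\log\log k/\log k)^2)$ as $k\to\infty$, uniformly in $n$ (Corollary 4.4). We do not claim that this rate is sharp.

All of these results concern the deletion of one facet at a time. In Sect. 2, we describe facets by their generators. In Sect. 3, we give primal and dual bounds that require no list of the other facets. In Sects. 4 and 5, we bound the number of generators and count the strong facets. In Sect. 6, we prove that the spectrum is discrete.

Besides [10], the closest work is that of Chopra, Shim and Steffy. They encoded $1/k$-inequalities by subadditive sequences of indices [4], an encoding that we use in Sects. 5 and 6. They also characterized the $1/k$-facets for $k$ dividing 6 or 8 and assessed them by shooting experiments [5]. Faenza and Sanità [6] bounded the number of inequalities needed to approximate 0/1 knapsack polytopes, and Lemma 5.1 uses geometric rounding of coefficients as they do. Sumset inequalities, which we use in Sect. 4, were applied to a different measure of strength for group cuts by Basu et al. [3]. Quasi-polynomiality is obtained from a theorem of Woods [11].

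## 2 Characterization of knapsack facets by generators

We start from the description due to Gomory [8] and Aráoz [1], in the form given in [10, Theorem 2.1].

**Theorem 2.1** *The knapsack facets are the extreme points of the system*
$$\xi_i+\xi_j\le\xi_{i+j}\ \ (i+j<n),\qquad \xi_i+\xi_{n-i}=1\ \ (0<i<n),\qquad \xi_1=0,\quad \xi_n=1.\tag{3}$$

We put $\xi_0=0$. Every solution of (3) is non-negative, non-decreasing and superadditive on $\{0,\dots,n\}$. The vector $\lambda$ shares these properties and the *complementarities* $\xi_i+\xi_{n-i}=1$. Let $V$ consist of $\lambda$ and all knapsack facets of $P(K(n))$.

We identify a multiset $M$ of indices, called *items*, with its multiplicity vector. Its *size* is $\|M\|=\sum_{i\in M}i$, and we write $v(M)=\sum_{i\in M}v_i$. A *packing* is a multiset of size at most $n$. A *triple* is a packing of three items with size exactly $n$. A vector $v\ge0$ is *valid* if $v(M)\le1$ for all packings $M$. The vector $\lambda$ and all solutions of (3) are valid.

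Fix a solution $\xi$ of (3). A packing $M$ is *tight* if $\xi(M)=1$ and *slack* otherwise. The *jump* at $a$ is $\delta_a=\xi_a-\xi_{a-1}$. An index $a\ge2$ is a *generator* if
$$\xi_i+\xi_{a-i}<\xi_a\quad\text{for all }0<i<a.$$
Let $B$ be the set of generators. Each $a\in B$ satisfies $a<n$ and $\delta_a>0$. The smallest generator $a_*$ is the first index with a positive coefficient, so $2\le a_*\le(n+1)/2$.

By induction, every index can be *split* into generators and ones with the same total size and the same $\xi$-value. Splitting does not increase the value under any superadditive vector.

**Lemma 2.2** *A solution $\xi$ of (3) is a knapsack facet if and only if the tight packings consisting of generators span $\mathbb R^B$.*

*Proof* Suppose that they span, and that $\xi$ is the midpoint of solutions $\eta$ and $\eta'$. Then $\eta(M)=1$ for all tight $M$, so $\eta=\xi$ on $B$. Splitting gives $\eta\ge\xi$, and the complementarities give $\eta=\xi$.

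Conversely, let $\xi$ be a facet and let $h\in\mathbb R^B$ vanish on these packings. Put $h_1=0$, and let $h_i$ be the sum of $h$ over a fixed splitting of $i$. Then $h$ vanishes at every integer point of the facet. The facet has dimension $n-2$ and its affine hull misses the origin, so these points span the hyperplane $(\xi-\lambda)t=0$. Hence $h$ is a multiple of $\xi-\lambda$, and $h_1=0$ forces $h=0$. □

The next lemma expresses the comparison of binding constraints on which the primal certificates of [10] rest.

**Lemma 2.3** *If $\xi$ is a knapsack facet and $\eta\in V\setminus\{\xi\}$, some triple $T$ satisfies $\xi(T)<1=\eta(T)$.*

*Proof* For $\eta=\lambda$, take $T=\{1,a_*-1,n-a_*\}$. Otherwise $\eta$ is an extreme point of (3), so some inequality of (3) is binding at $\eta$ but not at $\xi$. By the complementarities, that inequality reads $\xi_i+\xi_j+\xi_{n-i-j}\le1$. □

## 3 A general approach to bounding the gap

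In this section, we give one upper and one lower bound for the gap of a knapsack facet $\xi$. We regard vectors in $\mathbb R^B$ as being zero outside $B$. Then
$$g(\xi)=\max\{\xi t:t\in F(\xi)\},\qquad F(\xi)=\{t\in\mathbb R^B_+:\eta t\le1\text{ for all }\eta\in V\setminus\{\xi\}\}.\tag{4}$$
Indeed, a feasible point of (1) yields a point of $F(\xi)$ when we split all indices and discard the ones. A point of $F(\xi)$ yields a feasible point of (1) when we *pad* it, that is, raise $t_1$ until $\lambda t=1$. Both operations preserve $\xi t$.

By a *primal certificate* we mean an optimal solution of (4). Since $\xi_i\le1/\lfloor n/i\rfloor\le2\lambda_i$, we have $1\le g(\xi)\le2$.

**Lemma 3.1** *Let $v$ be valid, let $M$ be a slack packing and let $t\in F(\xi)$. Then*
$$vt\le1+\frac{1-v(M)}{1-\xi(M)}.$$
*In particular, $vt\le1$ if $v(M)=1$.*

*Proof* The maximum of $v$ over $P(K(n))$ is at most 1. By linear programming duality, $v\le\sum_{\eta\in V}x_\eta\eta$, where $\sum x_\eta\le1$ and $x_\eta\ge0$ for $\eta\ne\lambda$. The first coordinate shows that $x_\lambda\ge0$. Increase $x_\lambda$ until $\sum x_\eta=1$. Then
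$$v(M)\le1-x_\xi(1-\xi(M))\qquad\text{and}\qquad vt\le1-x_\xi+x_\xi\,\xi t\le1+x_\xi.$$
Eliminating $x_\xi$ completes the proof. □

**Lemma 3.2** *Let $k$ be a positive integer with $k\xi$ integral. Let $M_1,\dots,M_d$ be tight packings, not necessarily distinct, and let $C>0$ satisfy*
$$\xi_i-\eta_i\le C\sum_{p=1}^d(1-\eta(M_p))\quad\text{for all }i\text{ and all }\eta\in V.$$
*Then $g(\xi)\ge1+1/(3kCd)$.*

*Proof* Let $t=\sum_pM_p$, so that $\xi t=d$. For $\eta\in V\setminus\{\xi\}$, the complementarities give $\eta_i-\xi_i=\xi_{n-i}-\eta_{n-i}\le C(d-\eta t)$. The triple of Lemma 2.3 therefore satisfies
$$1/k\le\eta(T)-\xi(T)\le3C(d-\eta t).$$
Thus $\eta t\le d-1/(3kC)$. The right-hand side is positive, because $\lambda t>0$. Dividing $t$ by it and padding gives a feasible point of (1) with value at least $1+1/(3kCd)$. □

### 3.1 The first generator of a strong facet

We next show that a strong facet has no very small generator. We write $e_i$ for the $i$-th unit vector.

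**Lemma 3.3** *If $g(\xi)\ge1+\varepsilon$ with $0<\varepsilon\le1$, then $a_*\ge\varepsilon n/24$ and $\xi_{a_*}\ge\varepsilon^2/48$.*

*Proof* We first show that
$$\delta_a\ge\varepsilon(a-1)/n\quad\text{whenever }2\le a<n/2\text{ and }\delta_a>0.\tag{5}$$
Let $q=2$ if $a=2$ and $q=1$ otherwise. Put $c=n\delta_a/(a-1)$ and
$$v=\xi+(\delta_a/q)e_{a-1}+c\,e_{n-a}.$$
A packing without $n-a$ has at most $n/(a-1)$ copies of $a-1$, so its $v$-value is at most $1+c$. The item $n-a$ occurs at most once in a packing, so the same bound holds for packings without $a-1$. A packing containing both has $\xi$-value $1-\delta_a$ and at most $q$ copies of $a-1$. Its $v$-value is again at most $1+c$.

Equality holds for the slack packing made of $n-a$ and $q$ copies of $a-1$. Lemma 3.1, applied to $v/(1+c)$, gives $g(\xi)\le1+c$. This proves (5).

The bound on $a_*$ is trivial for $n<16$. For $n\ge16$, the interval $[n/4+1,n/2)$ contains at least $n/8$ integers. By (5), each positive jump there is at least $\varepsilon/4$. These jumps sum to at most $1/2$, so there are at most $2/\varepsilon$ of them. Any $a_*$ consecutive indices contain a positive jump, since $\xi_{i+a_*}>\xi_i$. Hence $n/8\le(2/\varepsilon+1)a_*\le3a_*/\varepsilon$.

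Finally, if $a_*<n/2$, then (5) gives $\xi_{a_*}\ge\varepsilon a_*/(2n)\ge\varepsilon^2/48$. Otherwise $\xi_{a_*}\ge1/2$. □

## 4 The number of generators of a strong facet

In this section, we assume that $g(\xi)\ge1+\varepsilon$ with $0<\varepsilon\le1$, and we fix a primal certificate $t$. We show that $|B|\le51/\sqrt\varepsilon$. The first step is that $t$ must put substantial weight on each generator.

**Lemma 4.1** *Every generator $a\ne n/2$ satisfies $t_a\delta_a\ge\varepsilon$.*

*Proof* For $s\ge0$, let $v^s=\xi-se_a+se_{n-a}$. If a tight packing contains $n-a$, its remaining items have size at most $a$ and value $\xi_a$. Since $a$ is a generator, the packing is $\{a,n-a\}$. Hence $v^s(M)\le1$ for every tight packing $M$.

The slack packing $\{a-1,n-a\}$ has $v^s$-value at least $1-\delta_a+s$. So there is a least $s$ at which some slack packing attains the value 1, and $s\le\delta_a\le\xi_a$. For this $s$, the vector $v^s$ is valid. Lemma 3.1 gives $1\ge v^st\ge1+\varepsilon-\delta_at_a$. □

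We now group the generators by the magnitude of their coefficients. For $j\ge0$, let
$$B_j=\{a\in B:\ a\ne n/2,\ 2^{-j-1}<\xi_a\le2^{-j}\},\qquad\sigma_j=|B_j|\sqrt\varepsilon.$$
The intervals $(\xi_{a-1},\xi_a]$ are disjoint, and $\xi t\le2$. Therefore
$$\sum_{a\in B_j}\delta_a\le2^{-j},\qquad\sum_{a\in B_j}t_a\le2^{j+2}.\tag{6}$$
Lemma 4.1 and the Cauchy–Schwarz inequality give
$$\sigma_j\le\sum_{a\in B_j}\sqrt{t_a\delta_a}\le2.\tag{7}$$
Summing (7) over the non-empty groups would lose a factor of order $\log(1/\varepsilon)$. To avoid this loss, we show that a large group forces small jumps well above it.

We use Raikov's inequality [9]. It states that non-empty compact subsets $U,U'$ of a circle group, with Lebesgue measure normalized to 1, satisfy $|U+U'|\ge\min\{1,|U|+|U'|\}$.

**Lemma 4.2** *Let $B_j\ne\emptyset$, $w=2^{-j}$ and $\sigma=\sigma_j$. Then*
$$\delta_b\le\frac{2^{10}w\sqrt\varepsilon}{\sigma^3}\qquad\text{whenever}\qquad\frac{2^{10}w}{\sigma^2}\le\xi_b\le\frac{\sigma^2}{2^7}.$$

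*Proof* Let $s=|B_j|$. Call $a\in B_j$ *typical* if $\delta_a\le4w/s$ and $t_a\le16/(ws)$. By (6), at least $s/2$ elements are typical. By Lemma 4.1, they satisfy
$$t_a\ge\varepsilon s/(4w),\qquad\delta_a\ge\varepsilon ws/16.\tag{8}$$
Let $\rho>0$ be a median of the ratios $\xi_a/a$ over the typical $a$. Let $S^+$ and $S^-$ be the sets of typical $a$ with $\xi_a\ge\rho a$ and $\xi_a\le\rho a$, respectively. Each has at least $s/4$ elements.

Put $r=\lceil64/\sigma^2\rceil$ and $h=4rw/s$. By (7), $r\le68/\sigma^2$. The largest index in $S^+$ is at least $s/4$, so
$$\rho\le4w/s\le h\le4rw.\tag{9}$$

Firstly, we use $S^+$ to show that
$$\xi_i\ge\rho i-h\quad\text{whenever }i\le n\text{ and }\rho i\ge5rw.\tag{10}$$
Let $z=\max_{a\in S^+}\xi_a\le w$ and $U=\bigcup_{a\in S^+}[\xi_{a-1},\xi_a]\subseteq[0,z]$. By (8), $U$ has length at least $\sigma^2w/64\ge z/r$. By Raikov's inequality, the $r$-fold sumset of $U$ has full measure in $\mathbb R/z\mathbb Z$. Being compact, it is the whole circle. Thus
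$$\rho i-h=u_1+\dots+u_r+qz$$
with $u_1,\dots,u_r\in U$ and an integer $q$. Here $q\ge0$, because $\rho i-h\ge rw\ge u_1+\dots+u_r$.

Raise each $u_p$ to the right endpoint of an interval containing it. This adds at most $h$ in total, and it yields a multiset $M$ of elements of $S^+$ with $\rho i-h\le\xi(M)\le\rho i$. Its size is at most $\xi(M)/\rho\le i$. Hence $\xi_i\ge\xi(M)$, proving (10).

Secondly, we use $S^-$ to find an index $X\le n$ with
$$\sigma^2/64\le\xi_X\le\rho X.\tag{11}$$
After padding, $t/g(\xi)$ is a point of $P(K(n))$ on the facet $\xi$. It is therefore a convex combination of tight packings. By (8),
$$\sum_{a\in S^-}\frac{\xi_at_a}{g(\xi)}\ge\frac s4\cdot\frac w2\cdot\frac{\varepsilon s}{4w}\cdot\frac12=\frac{\sigma^2}{64}.$$
So in some tight packing, the items from $S^-$ form a multiset $M'$ with $\xi(M')\ge\sigma^2/64$. Let $X=\|M'\|$. Merging $M'$ into one item cannot raise the value of a tight packing. Hence $\xi_X=\xi(M')\le\rho X$, proving (11).

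Now let $b$ be as in the lemma, so that $13rw\le\xi_b\le\rho X/2$. We have $\rho b\le\xi_b+4rw$. This follows from (9) and (10) if $\rho b\ge5rw$, and it is trivial otherwise. Therefore $\rho(X-b)\ge\xi_b-4rw\ge5rw$, and (10) and (11) give
$$\xi_b\le\xi_X-\xi_{X-b}\le\rho b+h.$$
By (9), this implies $\rho(b-1)\ge\xi_b-2h\ge5rw$. So (10) also gives $\xi_{b-1}\ge\rho(b-1)-h$. We conclude that
$$\delta_b\le\rho+2h\le12rw/s\le2^{10}w\sqrt\varepsilon/\sigma^3.\qquad\square$$

**Theorem 4.3** *A knapsack facet with gap at least $1+\varepsilon$, where $0<\varepsilon\le1$, has at most $51/\sqrt\varepsilon$ generators.*

*Proof* For an integer $p\ge0$, let $J_p=\{j:\sigma_j>2^{-p}\}$. We show that $|J_p|\le6p+19$. Assume that $J_p\neq\emptyset$ and let $j=\max J_p$. Suppose that some $i\in J_p$ has $i\ge2p+7$ and $j-i\ge4p+12$. Then every $b\in B_i$ lies in the range of Lemma 4.2 for $B_j$. By Lemma 4.1 and (6),
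$$\varepsilon|B_i|\le\sum_{b\in B_i}t_b\delta_b\le2^{i+2}\cdot2^{10-j}\sqrt\varepsilon/\sigma_j^3.$$
Hence $\sigma_i\le2^{12+i-j+3p}\le2^{-p}$, a contradiction. Thus $|J_p|\le(2p+7)+(4p+12)$.

By (7), $\sigma_j\le\sum_{p:\,j\in J_p}2^{-p}$ for every $j$. Therefore
$$\sum_j\sigma_j\le\sum_{p\ge0}(6p+19)2^{-p}=50.$$
Allowing for a generator at $n/2$, we obtain $|B|\le1+50/\sqrt\varepsilon\le51/\sqrt\varepsilon$. □

**Corollary 4.4** *A knapsack facet with gap at least $1+\varepsilon$, where $0<\varepsilon\le1$, has denominator at most $(24/\varepsilon)^{51/\sqrt\varepsilon}$. Consequently, every $1/k$-facet has gap $1+O((\log\log k/\log k)^2)$ as $k\to\infty$, with an absolute implied constant.*

*Proof* By Lemma 2.2, $\xi|_B$ solves a nonsingular system $Ay=\mathbf 1$ whose rows are packings of generators. By Lemma 3.3, each row sums to at most $24/\varepsilon$, so $|\det A|\le(24/\varepsilon)^{|B|}$. Every coefficient of $\xi$ is an integer combination of the entries of $\xi|_B$. The denominator therefore divides $\det A$, and Theorem 4.3 gives the first claim.

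For a $1/k$-facet, let $\varepsilon=g(\xi)-1$. Either $\varepsilon\le(\ln k)^{-2}$, or the first claim gives $\sqrt\varepsilon\le51\ln(24\ln^2k)/\ln k$. □

## 5 The number of strong facets

In this section, we prove (2) and estimate the gap of the $r$-th strongest facet.

### 5.1 An upper bound

**Lemma 5.1** *For $0<\varepsilon\le1$, we have $N(n,\varepsilon)\le(9n/\varepsilon^2)^{51/\sqrt\varepsilon}$.*

*Proof* To each facet $\xi$ with gap at least $1+\varepsilon$, assign the set of pairs
$$\{(a,\lfloor\log_{1+\varepsilon}(1/\xi_a)\rfloor):a\in B\}.$$
By Lemma 3.3, each second entry lies between 0 and $(2/\varepsilon)\ln(48/\varepsilon^2)\le8/\varepsilon^2$. So there are at most $9n/\varepsilon^2$ possible pairs. The assigned set is non-empty and has at most $51/\sqrt\varepsilon$ elements.

It remains to show that the assignment is injective. If $\eta\ne\xi$ received the same set, then $\eta_a>\xi_a/(1+\varepsilon)$ for all $a\in B$. A primal certificate $t$ of $\xi$ would then satisfy $\eta t>1$, contradicting (4). □

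### 5.2 Many facets with gap at least $1+1/(36m^2)$

**Lemma 5.2** *Let $m\ge1$ be an integer and let $n\ge24m$. Then $P(K(n))$ has at least $(n/(24m))^m$ knapsack facets with denominator $2m$, exactly $2m$ generators and gap at least $1+1/(36m^2)$.*

*Proof* Let $k=2m$ and $u=(n+1)/(k+2)\ge6$. Choose integers $a_1,\dots,a_m$ with
$$|a_p-(p+\tfrac12)u|<u/6,\tag{12}$$
and put $a_{k+1-p}=n+1-a_p$ for $1\le p\le m$. Each of the $m$ integers has at least $u/3-1\ge n/(24m)$ choices. Inequality (12) then holds for all $1\le p\le k$, and $1<a_1<\dots<a_k<n$. Define
$$\xi_i=\frac1k\,|\{p\in\{1,\dots,k\}:a_p\le i\}|.$$
Different choices give different vectors, each with denominator $k$.

The relations $a_p+a_{k+1-p}=n+1$ give the complementarities. They also give $a_p+a_q>n$ when $p+q>k$. When $p,q\ge1$ and $p+q\le k$, (12) gives
$$a_p+a_q>(p+q+\tfrac23)u>a_{p+q}.$$
Hence $\xi$ solves (3), and its generators are exactly $a_1,\dots,a_k$.

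Put $a_0=0$. For $0\le p\le m$, consider
$$M_p=\{a_p,a_{k-p}\},\qquad M'_p=\{a_p,a_p,a_{k-2p}\},$$
with zeros omitted. By (12), their sizes are less than $(k+2)u=n+1$, so they are tight packings.

Let $\eta$ be $\lambda$ or any solution of (3). Put $h_p=p/k-\eta_{a_p}$ and $H=\max_{0\le p\le k}|h_p|$. For $0\le p\le m$, the numbers
$$x_p=1-\eta(M_p)=h_p+h_{k-p},\qquad y_p=1-\eta(M'_p)=2h_p+h_{k-2p}$$
are non-negative, and
$$|h_p|\le(H+y_p)/2,\qquad|h_{k-p}|\le x_p+(H+y_p)/2.$$
Thus $H\le\max_p(2x_p+y_p)$. Since $\eta$ is non-decreasing,
$$\xi_i-\eta_i\le H\le\sum_{p=0}^m(2x_p+y_p)\quad\text{for all }i.\tag{13}$$

If $\xi$ is the midpoint of solutions $\eta$ and $\eta'$ of (3), all $x_p$ and $y_p$ vanish. Then (13) gives $\eta\ge\xi$, and hence $\eta=\xi$. So $\xi$ is a knapsack facet. By (13), Lemma 3.2 applies with $C=1$ and $d=3(m+1)$. It gives
$$g(\xi)\ge1+\frac1{18m(m+1)}\ge1+\frac1{36m^2}.\qquad\square$$

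**Theorem 5.3** *If $0<\varepsilon\le1/36$ and $n\sqrt\varepsilon\ge4$, then (2) holds.*

*Proof* The upper bound is Lemma 5.1. For the lower bound, take $m=\lfloor1/(6\sqrt\varepsilon)\rfloor$ in Lemma 5.2. □

**Corollary 5.4** *Fix $0<\alpha<1$. For all sufficiently large $n$ and all integers $r$ with $n\le r\le\exp(n^\alpha)$, the polytope $P(K(n))$ has at least $r$ knapsack facets. Their $r$-th largest gap, counted with multiplicity, is $1+\Theta((\log n/\log r)^2)$, with constants depending only on $\alpha$.*

*Proof* Let $x=\log r/\log n$, so that $1\le x\le n^\alpha$. Put $\varepsilon=(400/x)^2\ge n^{-2}$. If $\varepsilon>1$, then $N(n,\varepsilon)=0$. Otherwise Lemma 5.1 gives $N(n,\varepsilon)\le(n^7)^{51x/400}<r$. This proves the upper bound.

For the lower bound, let $m=\lceil2x/(1-\alpha)\rceil\le3x/(1-\alpha)$. For large $n$ we have $n/(24m)\ge n^{(1-\alpha)/2}$. Lemma 5.2 then supplies at least $n^x=r$ facets with gap at least $1+1/(36m^2)$. □

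## 6 Discreteness of the spectrum

In this section, we show that facets of bounded denominator have only finitely many gaps. The difficulty is that the other facets in (4) have unbounded denominators. We rewrite (4) so that every constraint binding at a primal certificate has bounded denominator.

Fix a positive integer $k$, and let $\xi$ be a knapsack facet of any order $n$ with $k\xi$ integral. Then $|B|\le k$, every packing contains at most $k$ generators counted with multiplicity, and $a_*>n/(k+1)$. Put $L=4(k+1)$.

### 6.1 Primal certificates

We first bound the gap away from 1. We then deduce that a primal certificate leaves a fixed fraction of the capacity unused.

**Lemma 6.1** *There is $\varepsilon_k>0$, depending only on $k$, such that $g(\xi)\ge1+\varepsilon_k$.*

*Proof* By Lemma 2.2, some tight packings $M_1,\dots,M_{|B|}$ form a basis of $\mathbb R^B$. Their matrix has order at most $k$ and entries in $\{0,\dots,k\}$. So the entries of its inverse are bounded in absolute value by some $C_0$ depending only on $k$. For $\eta\in V$ and $a\in B$, it follows that
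$$|\xi_a-\eta_a|\le C_0\sum_p(1-\eta(M_p)).$$
Every index splits into ones and at most $k$ generators. Hence Lemma 3.2 applies with $C=kC_0$ and $d\le k$. □

**Lemma 6.2** *There are $\kappa>0$ and $n_0$, depending only on $k$, such that for $n\ge n_0$ every primal certificate $t$ satisfies $\lambda t\le1-\kappa$.*

*Proof* Put $H=(L+1)^{k+2}$, $\omega=1/(4LH)$ and $n_0=2L(H+1)$. For an integer $x\in[a_*/2,3a_*/4]$, let $T=\{x,x,n-2x\}$. We have $x>n/L$ and $n-2x\ge(n-3)/4\ge n/L$. So a packing with items from $B\cup T$ has at most $L$ items. The triple $T$ is slack, because $\xi_x=0$ and $\xi_{n-2x}=1-\xi_{2x}<1$.

We choose $x$ so that no other such packing containing $x$ is nearly full. Consider the functions
$$f(x)=(p-2q)x+qn+\|M\|,$$
where $0\le p,q\le L$ are integers with $p\ne2q$, and $M$ is a multiset of at most $L$ generators. There are at most $H$ of them. Each satisfies $|f(x)-n|<\omega n$ for at most $2\omega n+1$ integers $x$. This excludes at most $n/(2L)+H\le n/L-1$ integers. The interval $[a_*/2,3a_*/4]$ contains more than $n/L-1$ integers, so we can fix one that is not excluded.

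Consider a packing made of $p\ge1$ copies of $x$, $q$ copies of $n-2x$ and some generators. If $p=2q$, it contains $T$ and hence equals $T$. Otherwise its size is one of the values $f(x)$, and so is at most $(1-\omega)n$.

Let $\beta=\omega/(L+1)$. Define
$$v=(1-\beta)\lambda+\beta\xi+c\,e_x\quad\text{on }B\cup T,$$
and $v=0$ elsewhere, where $c\in(0,\beta]$ is chosen so that $v(T)=1$. A packing without $x$ has $v$-value at most 1. Any packing from $B\cup T$ that contains $x$ and differs from $T$ has value at most $1-\omega+\beta+L\beta=1$. Thus $v$ is valid, and Lemma 3.1 gives
$$(1-\beta)\lambda t+\beta g(\xi)\le1.$$
By Lemma 6.1, we may take $\kappa=\beta\varepsilon_k$. □

### 6.2 Dual certificates with bounded denominators

For a slack triple $T$, let $Z(T)$ be the polytope of valid vectors $z$ that vanish outside $B\cup T$ and satisfy $z(T)=1$. We have
$$F(\xi)=\{t\in\mathbb R^B_+:\ zt\le1\text{ for all slack triples }T\text{ and all extreme points }z\text{ of }Z(T)\}.\tag{14}$$
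The inclusion $\subseteq$ follows from Lemma 3.1. For the reverse inclusion, Lemma 2.3 shows that each $\eta\in V\setminus\{\xi\}$, restricted to $B\cup T$ for a suitable $T$, belongs to $Z(T)$.

**Lemma 6.3** *There is a positive integer $D$, depending only on $k$, with the following property. If $n\ge n_0$, $t$ is a primal certificate, $T$ is a slack triple and $z$ is an extreme point of $Z(T)$ with $zt=1$, then $Dz$ is integral.*

*Proof* Let $\tau=\min\{1/L,\kappa/(k+1)\}$. We show that $z$ vanishes at all indices below $\tau n$.

Write $T=\{i,j,l\}$ with $i\le j\le l$. Since $T$ is slack, $\xi_{i+j}>\xi_i+\xi_j\ge0$, and so $j\ge a_*/2$. Thus all indices in $B'=B\cup\{j,l\}$ are at least $\tau n$. Suppose that $i<\tau n$ and $z_i>0$. Put
$$\theta=nz_i/i>0,\qquad\mu=1-\theta+z_i.$$
Any packing $M$ with items from $B'$ can be extended by $\lfloor(n-\|M\|)/i\rfloor$ copies of $i$. The validity of $z$ therefore gives $z(M)+\theta(1-\lambda(M))-z_i<1$, that is,
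$$(z-\theta\lambda)(M)<\mu.\tag{15}$$
The empty packing shows that $\mu>0$.

Let $v$ be the positive part of $(z-\theta\lambda)/\mu$ on $B'$, and zero elsewhere. Deleting items from a packing leaves a packing, so (15) shows that $v$ is valid. Moreover,
$$v_j+v_l\ge\frac{1-z_i-\theta(1-i/n)}{\mu}=1-\frac{z_i}{\mu},\qquad\xi_j+\xi_l\le1-\frac1k.$$
Lemma 3.1, applied to the packing $\{j,l\}$, gives $vt\le1+kz_i/\mu$. By Lemma 6.2,
$$zt\le\theta\,\lambda t+\mu\,vt\le\theta(1-\kappa)+\mu+kz_i=1-\theta\Bigl(\kappa-\frac{(k+1)i}{n}\Bigr)<1.$$
This contradicts $zt=1$.

Hence the support of $z$ consists of at most $k+3$ indices, each at least $\tau n$. Since $z$ is extreme, its positive entries solve a nonsingular system $Ay=\mathbf 1$ whose rows are packings on this support. Each row sums to at most $1/\tau$, so $|\det A|\le\tau^{-(k+3)}$. We may take $D=\lfloor\tau^{-(k+3)}\rfloor!$. □

Define
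$$Y(\xi)=\{z|_B:\ z\in Z(T)\text{ for some slack triple }T,\ Dz\text{ integral}\}.$$
List the generators in increasing order, thereby identifying $\mathbb R^B$ with $\mathbb R^{|B|}$. We call the pair $(\xi|_B,Y(\xi))$ the *type* of $\xi$. Since $|B|\le k$, there are finitely many types for each $k$.

**Lemma 6.4** *For fixed $k$ and $n\ge n_0$, the gap of $\xi$ depends only on its type. The number of knapsack facets $\xi$ of $P(K(n))$ with $k\xi$ integral and with a given type is a quasi-polynomial in $n$ for large $n$.*

*Proof* Let $t$ be a primal certificate. By Lemma 6.3, every constraint $zt\le1$ of (14) that is binding at $t$ has $z|_B\in Y(\xi)$. Removing the constraints that are not binding leaves $t$ optimal. By Lemma 3.1, $t$ satisfies $yt\le1$ for all $y\in Y(\xi)$. Hence
$$g(\xi)=\max\{\xi t:\ t\in\mathbb R^B_+,\ yt\le1\text{ for all }y\in Y(\xi)\},$$
which proves the first claim.

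A *Presburger formula* is built from linear inequalities with integer coefficients, using Boolean operations and quantifiers over $\mathbb N$. We use the one-parameter case of [11, Theorem 1.10]: if such a formula has finitely many solutions $(a_1,\dots,a_k)$ for each $n$, their number agrees with a quasi-polynomial in $n$ for large $n$.

Encode $\xi$ by $a_p=\min\{i:\xi_i\ge p/k\}$ for $1\le p\le k$. With $a_0=0$ and $a_{k+1}=n+1$, the statement $\xi_i=p/k$ reads $a_p\le i<a_{p+1}$. Taking finite disjunctions over the coefficient values, we can express each of the following by a Presburger formula.

- The vector $\xi$ solves (3), its generators are exactly $b_1<\dots<b_G$ for a given $G\le k$, and they have prescribed coefficients.

- The vector $\xi$ is a facet. By Lemma 2.2, this depends only on which multiplicity vectors on $b_1,\dots,b_G$ are tight packings. Only the finitely many vectors with sum at most $k$ matter, and the size of each is linear in $b_1,\dots,b_G$.

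- A given $y\in\{0,1/D,\dots,1\}^G$ belongs to $Y(\xi)$. We quantify over slack triples $\{i,j,l\}$ and take a disjunction over the values $z_i,z_j,z_l\in\{0,1/D,\dots,1\}$ with sum 1. We set $z|_B=y$ and require equal indices to receive equal values. Positive entries of $z$ are at least $1/D$, so $z$ is valid exactly when no packing of at most $D+1$ items from $B\cup\{i,j,l\}$ has value above 1. This is a finite conjunction of linear inequalities.

Quantifying over $b_1,\dots,b_G$, we obtain a Presburger formula in $(n,a_1,\dots,a_k)$ for being a facet of the given type. This proves the second claim. □

We can now describe the spectrum.

**Theorem 6.5** *The gaps of the knapsack facets of all $P(K(n))$, $n\ge3$, form an infinite sequence of rational numbers*
$$\gamma_1>\gamma_2>\gamma_3>\cdots,\qquad\lim_{j\to\infty}\gamma_j=1.$$
*For each $j$, the number of facets of $P(K(n))$ with gap $\gamma_j$ is a quasi-polynomial in $n$ for large $n$. The same holds for $N(n,\varepsilon)$ for each fixed $0<\varepsilon\le1$. If $\varepsilon\le1/36$, its degree on every residue class lies between $\lfloor1/(6\sqrt\varepsilon)\rfloor$ and $51/\sqrt\varepsilon$.*

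*Proof* Fix $0<\varepsilon\le1$, and let $k=\lfloor(24/\varepsilon)^{51/\sqrt\varepsilon}\rfloor!$. By Corollary 4.4, $k\xi$ is integral for every facet $\xi$ with gap at least $1+\varepsilon$. There are finitely many types for this $k$, and finitely many facets with $n<n_0$. By Lemma 6.4, only finitely many gaps are at least $1+\varepsilon$. Summing the counts of Lemma 6.4 over the relevant types gives both statements on quasi-polynomials. The bounds on the degree follow from Theorem 5.3.

Every gap is the value of a rational linear program, and it exceeds 1 by Lemma 6.1. Finally, Lemma 5.2 gives facets with arbitrarily large denominators, whose gaps tend to 1 by Corollary 4.4. So the spectrum is infinite and its only accumulation point is 1, completing the proof of the theorem. □
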